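# Value Functions of Bayesian Risk Markov Decision Processes: A Characterization and Tight Limits on Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the value of a finite Bayesian risk Markov decision process (BR-MDP) can be approximated. Lin, Ren and Zhou introduced this formulation with an approximation by α-functions, and left the size of the gap open. We determine the uniform closure of the value functions, as functions of the prior, when the horizon, states, actions and costs are unrestricted. The result covers every law-invariant coherent risk functional, other than the expectation, under which rare events have small risk. A continuous function lies in the closure if and only if it dominates an explicit expectile of its values at the point masses. For conditional value-at-risk (CVaR) at any level $\alpha\in(0,1)$, we construct problems with total cost in $[0,1]$ on which every lower envelope of linear functions errs by almost $1/2$. We then consider CVaR problems with one action, nonnegative costs and horizon $T$. At a fixed rational level, the approximation ratio $(1-\alpha)^{-T}$ is achievable in polynomial time, while $(1-\alpha)^{-(T-T^{\varepsilon})}$ is NP-hard for each fixed $\varepsilon\in(0,1)$. When the level is part of the input, any constant additive error below $1/2$ is PSPACE-hard to achieve, even for total cost in $[0,1]$.

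## 1 Introduction

When the noise distribution of a Markov decision process (MDP) is unknown, a planner can maintain a posterior over candidate models. The Bayesian risk MDP (BR-MDP) of Lin, Ren and Zhou [1] applies a risk functional to this posterior at every stage. The resulting objective is time consistent, but its dynamic program has a continuous state that includes the posterior.

The same difficulty arises in partially observable MDPs (POMDPs). There the optimal cost is a lower envelope of linear functions of the posterior, called α-functions [2]. Building on this analogy, [1] develops an α-function approximation for BR-MDPs with conditional value-at-risk (CVaR). That paper notes that its approximation has no guarantee on the gap, and proposes efficient algorithms with guarantees as future work.

In this paper we ask how far that approach can go. The analogy with POMDPs is plausible for CVaR, which is itself a lower envelope of linear functions of the distribution. We show that nesting destroys this property. A sequence of observations can return the posterior to its starting point while the risk functional inflates the probability of the sequence. The inflation depends on the prior, and repeating the sequence magnifies the dependence without limit.

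Our contributions are the following.

1. **A characterization of the value functions (Theorem 4.1).** Take a law-invariant coherent risk functional, other than the expectation, that satisfies a mild continuity condition. Allow arbitrary finite horizons, states, actions and costs. Then one expectile inequality is the only constraint on a continuous function of the prior being a uniform limit of value functions.
2. **The exact worst-case gap of α-functions (Theorem 4.3).** For CVaR at any level in $(0,1)$ and total cost in $[0,1]$, the worst-case error of the best α-function approximation is $1/2$. A constant guess has the same guarantee.
3. **Tight limits for all efficient algorithms (Theorems 5.1 and 5.2).** Consider CVaR problems with one action and nonnegative costs. At a fixed rational level, the recursion of [1] with zero thresholds has the best possible approximation ratio up to lower-order terms in the exponent, unless P = NP. When the level is part of the input, improving by a constant on the trivial additive error is PSPACE-hard.

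## 2 Related Literature

Concavity in the belief underlies α-function methods and interpolation bounds for POMDPs [2, 3]. It extends to risk-neutral Bayes-adaptive MDPs [4, 5]. Outside expected utility, information can have negative value [6], and some law-invariant risk functionals are not concave in the distribution [7]. A failure of concavity is therefore not surprising by itself. Our result identifies exactly which functions can occur, including for CVaR, which is concave in the distribution.

Several papers extend [1]. Lin and Zhou [8] treat the discounted problem by interpolating on a growing set of posteriors. Ma, Chen and Xu [9] allow risk aversion toward both the parameter and the noise, and discretize posterior hyperparameters. Wang and Zhou [10] study large-sample behavior and regret. Benyamine et al. [11] characterize the static risk functionals of an uncertain transition kernel that admit dynamic programming. We are not aware of an earlier characterization of BR-MDP value functions, or of an inapproximability result for this formulation.

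Optimal control is hard in POMDPs and multi-model MDPs [12, 13], and we borrow from that literature the idea of letting hidden models represent constraints. Our instances have a single action, so their risk-neutral and static CVaR values are easy to compute. Their hardness comes from the nesting. The closest result of this kind is by Iancu, Petrik and Subramanian [14], who show that comparing a static and a nested risk measure over all costs is NP-hard. We evaluate one given cost, under i.i.d. noise and posterior updating.

Our proofs use several known tools. Density-ratio classes and their stability under Bayesian updating come from robust Bayesian analysis [15, 16]. They are the dual sets of expectiles [17]. The last step of the characterization is the lattice argument from the Stone–Weierstrass theorem [18].

## 3 Preliminaries and Problem Formulation

### 3.1 Preliminaries: risk functionals

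For $\alpha\in[0,1)$, write $\lambda=1/(1-\alpha)$. Recall from [19] that
$$\operatorname{CVaR}_\alpha(Z)=\min_{u\in\mathbb R}\{u+\lambda\,\mathbb E(Z-u)^+\}.$$
By Kusuoka's theorem [20], a law-invariant coherent risk functional with the Fatou property, on bounded variables over an atomless space, has the form
$$\rho(Z)=\sup_{m\in\mathcal M}\int_{[0,1)}\operatorname{CVaR}_\beta(Z)\,m(d\beta),\tag{1}$$
where $\mathcal M$ is a set of probability measures. Let $w(p)$ be the risk of the indicator of an event of probability $p$.

**Assumption 3.1.** The functional $\rho$ has the form (1), is not the expectation, and satisfies $w(p)\to0$ as $p\to0$.

CVaR at any level $\alpha\in(0,1)$ satisfies the assumption, with $w(p)=\min(1,\lambda p)$. So does the Kullback–Leibler functional discussed in [1].

### 3.2 Bayesian risk MDPs

All sets are finite. There are $K$ models $\theta\in\Theta$. Under model $\theta$, the observed noise variables $\xi_0,\dots,\xi_{T-1}\in\Xi$ are i.i.d. with law $f(\cdot;\theta)$. Let $\Delta$ be the simplex of priors, with vertices $e_\theta$. We write $\mu^h$ for the posterior after a history $h$ of observations. For $y\in\mathbb R^K$, we write $\rho_\mu(y)$ for the risk of $y(\theta)$ when $\theta\sim\mu$.

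Given transition functions $g_t$ and costs $\mathcal C_t$, the dynamic program of [1] is $V_T^*(s,\mu)=\mathcal C_T(s)$ and
$$V_t^*(s,\mu)=\min_{a}\ \rho_\mu\Big(\sum_{\xi}f(\xi;\cdot)\big[\mathcal C_t(s,a,\xi)+V_{t+1}^*(g_t(s,a,\xi),\mu^\xi)\big]\Big).\tag{2}$$
Outcomes that are impossible under $\mu$ are omitted from the sum. The *value function* of the problem is $V(\mu)=V_0^*(s_0,\mu)$.

### 3.3 α-function approximations

An *α-function approximation* is a real-valued function
$$U(\mu)=\inf_{\gamma\in\Gamma}\sum_\theta\gamma(\theta)\mu(\theta),$$
where $\Gamma\subseteq\mathbb R^K$ does not depend on $\mu$. The set $\Gamma$ may be infinite and may depend on the problem in any way. Every such $U$ is concave.

Algorithm 2 of [1] fixes thresholds $u=(u_0,\dots,u_{T-1})$, starts from $\widetilde\alpha_T=\mathcal C_T$, and computes
$$\widetilde\alpha_t(s,a,\theta)=u_t+\lambda\Big(\mathbb E_\theta\,\mathcal C_t(s,a,\xi)-u_t+\min_{a'}\mathbb E_\theta\,\widetilde\alpha_{t+1}(g_t(s,a,\xi),a',\theta)\Big)^+.\tag{3}$$
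It then minimizes $\widetilde V(\mu,u)=\min_a\sum_\theta\mu(\theta)\widetilde\alpha_0(s_0,a,\theta)$ over $u$. Its target $\inf_u\widetilde V(\mu,u)$ is thus an α-function approximation. The exact representation in Proposition 4.1 of [1] is different, because the functions there depend on the posterior. We will see that this dependence cannot be removed.

## 4 Limits of α-Function Approximation

We first describe all value functions, and then quantify the gap for bounded costs. The proofs are in Appendix B.

### 4.1 Characterization of the value functions

Under Assumption 3.1, define
$$r=\inf\Big\{\frac{w(p)(1-p)}{p(1-w(p))}:\ 0<p<1,\ w(p)<1\Big\}\in[1,\infty).$$
This is the least factor by which $\rho$ inflates the odds of an event. For CVaR the ratio is $\lambda(1-p)/(1-\lambda p)$, so $r=\lambda$.

Let $D_r(\mu)$ be the set of priors proportional to $\mu(\theta)z(\theta)$ for some $z\in[1,r]^K$. For $v\in\mathbb R^K$, put
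$$\operatorname{ex}_r(\mu,v)=\max_{\nu\in D_r(\mu)}\ \nu\cdot v .$$
This is the expectile of $v$ under $\mu$ at level $r/(1+r)$ [17].

**Theorem 4.1.** *Suppose Assumption 3.1 holds and $K\ge2$. Let $\varphi:\Delta\to\mathbb R$ be continuous, and set $v(\theta)=\varphi(e_\theta)$. The following are equivalent.*

*(a) The function $\varphi$ is a uniform limit of value functions of finite BR-MDPs with $K$ models and risk functional $\rho$.*

*(b) For all $\mu\in\Delta$, we have $\varphi(\mu)\ge\operatorname{ex}_r(\mu,v)$.*

*In (a), one fixed noise family with $3K$ outcomes suffices for all $\rho$ and $\varphi$. For CVaR and $K=2$, any two coins with success probabilities $p$ and $1-p$, where $0<p<1/2$, suffice.*

When $\varphi$ is a value function, $v(\theta)$ is the optimal cost when $\theta$ is known. The theorem says that these $K$ numbers impose a floor, and that every continuous shape above the floor occurs in the limit. The last statement covers the winning rates $0.45$ and $0.55$ used in the betting experiment of [1].

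**Corollary 4.2.** *Under Assumption 3.1, every continuous $\varphi\ge0$ that vanishes at the vertices of $\Delta$ is a uniform limit of value functions of finite BR-MDPs with nonnegative costs.*

With two models, the value can therefore oscillate between nearly $0$ and nearly $1$ any number of times. In particular, no α-function approximation has a finite approximation ratio uniformly over two-model problems.

The proof of sufficiency has three steps. Duality gives a cost that nearly attains the floor at a chosen prior. Repeated cycles of observations give a penalty that is small at that prior and large wherever it is needed. An initial decision then takes the minimum of finitely many such costs.

### 4.2 The gap for bounded costs

The construction behind Theorem 4.1 uses large costs and many states. If the number of models may grow, neither is needed to defeat α-functions.

**Theorem 4.3.** *Let $\rho=\operatorname{CVaR}_\alpha$ with $\alpha\in(0,1)$, and let $0<\varepsilon\le\alpha/4$. There is a BR-MDP with Bernoulli noise, $O_\alpha(\log(1/\varepsilon))$ models, four states, one action and total cost in $\{0,1\}$, together with priors $\mu',\mu''$, such that*
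$$V(\mu')\ge1-\varepsilon,\qquad V(\mu'')\ge1-\varepsilon,\qquad V\big(\tfrac12\mu'+\tfrac12\mu''\big)\le\varepsilon .$$
*Every α-function approximation errs by at least $1/2-\varepsilon$ at one of these three priors. If it is an upper bound on $V$, it errs by at least $1-2\varepsilon$ at the midpoint.*

Both constants are optimal. For total cost in $[0,1]$, the constant $1/2$ has error at most $1/2$, and the constant $1$ is an upper bound with error at most $1$.

**Remark 4.4.** We treat two-sided error because (3) need not give an upper bound, contrary to Theorem 4.4 of [1]. The minimum over $a'$ is taken separately for each $\theta$. For an example, take $T=2$, one state, and coins with success probabilities $1/4$ and $3/4$ under the uniform prior. Let the only cost be $\mathbf 1\{a_1\ne\xi_1\}$, with $a_1\in\{0,1\}$. The thresholds $u=(1/4,1/4)$ give $\widetilde V=1/4$. But $V$ is at least the risk-neutral optimum, which is $3/8$.

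## 5 Limits of Polynomial-Time Approximation

Other algorithms might avoid concavity, so we now allow any algorithm. Throughout this section $\rho=\operatorname{CVaR}_\alpha$. The input lists the prior, noise laws, transitions and costs as explicit tables with rational entries, and the horizon is written in unary. There is one action, so the task is to evaluate a given policy.

### 5.1 Relative error at a fixed risk level

**Theorem 5.1.** *Fix a rational $\alpha\in(0,1)$ and a constant $\varepsilon\in(0,1)$. Consider BR-MDPs with one action and nonnegative costs.*

*(i) The number $U=\widetilde V(\mu,0)$ is computable in polynomial time and satisfies $V(\mu)\le U\le\lambda^TV(\mu)$.*

*(ii) It is NP-hard to compute a number $U$ with $V(\mu)\le U\le\lambda^{T-T^\varepsilon}V(\mu)$. This holds even if there is one state and the only cost is the indicator of one outcome at the last stage.*

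For worst-case relative error, the recursion of [1] is thus essentially optimal on these problems before it takes any gradient step.

The reduction uses a ladder of models. Along one sequence of observations, the posterior climbs one rung per stage, and CVaR gains a factor of almost $\lambda$ each time. Other models block the ladder until the observations contain a small hitting set.

### 5.2 Additive error

The values in the preceding reduction are exponentially small. If the risk level may approach $1$ at an inverse-polynomial rate, it is hard even to tell values near $0$ from values near $1$.

**Theorem 5.2.** *Fix $\varepsilon\in(0,1/2)$, and let $\alpha$ be part of the input. It is PSPACE-hard to distinguish $V(\mu)\le\varepsilon$ from $V(\mu)\ge1-\varepsilon$. This holds with one action, two states, total cost in $\{0,1\}$ and a uniform prior, and with $1/(1-\alpha)$ and all denominators bounded by a polynomial in the input size.*

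For comparison, with one action the expected total cost under each model is computable in polynomial time. Hence so is the static CVaR of these $K$ numbers.

## 6 Conclusion

Under Assumption 3.1, we characterized the continuous uniform limits of finite BR-MDP value functions by a single expectile inequality. For CVaR, we showed that α-functions have the same worst-case additive guarantee as a constant. We also proved essentially tight hardness results for policy evaluation.

These are worst-case statements, and they do not conflict with small gaps on particular problems. The horizon in Theorem 4.3 is superpolynomial in $1/\varepsilon$, and Theorem 5.2 needs $\alpha$ to approach $1$. We do not settle whether, at a fixed risk level and for total cost in $[0,1]$, a method that avoids concavity can achieve small additive error in polynomial time.

## A Nomenclature

- $P_\theta$: the i.i.d. law of the observations under model $\theta$. We write $P_\nu=\sum_\theta\nu(\theta)P_\theta$.
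- $A(\mu)$: the risk envelope $\{q\in\Delta:\ q\cdot y\le\rho_\mu(y)\text{ for all }y\}$.
- $R(X;\mu)$: the value of (2) with one action and terminal cost $X:\Xi^T\to\mathbb R$, where the state records the history.
- $G_h(\mu)$: the value $R(X;\mu)$ when $X$ indicates that the observations begin with $h$.
- $\mathcal Q_T(\mu)$: the laws $Q$ on $\Xi^T$ such that, whenever $|h|<T$ and $Q(h)>0$, we have $Q(\cdot\mid h)=\sum_\theta q(\theta)f(\cdot;\theta)$ for some $q\in A(\mu^h)$.

## B Proof details

### B.1 Basic facts

Suppose Assumption 3.1 holds.

Some measure in (1) gives mass to $(0,1)$, so $w(p)>p$ for $0<p<1$. Also $w(0)=0$ and $w(1)=1$. Jensen's inequality in the formula for CVaR shows that conditioning reduces risk: $\rho(\mathbb E[Z\mid\mathcal G])\le\rho(Z)$.

A maximal coupling and subadditivity give
$$|\rho_\mu(y)-\rho_\nu(y)|\le(\max y-\min y)\,w\big(d_{\rm TV}(\mu,\nu)\big).$$
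Since $\rho_\mu$ is also 1-Lipschitz in the maximum norm, $\rho_\mu(y)$ is jointly continuous. Hence $w$ is continuous. If $f$ is strictly positive, then $R(X;\cdot)$ is continuous as well.

Coherence gives $\rho_\mu(y)=\max_{q\in A(\mu)}q\cdot y$. The set $A(\mu)$ is compact and convex, and it contains $\mu$. Its elements satisfy $q(\theta)\le w(\mu(\theta))$. For CVaR, $A(\mu)=\{q\in\Delta:q\le\lambda\mu\}$.

Backward induction gives the usual dual form of a nested risk functional (compare [21]):
$$R(X;\mu)=\max_{Q\in\mathcal Q_T(\mu)}\mathbb E_QX.\tag{4}$$
The set $\mathcal Q_T(\mu)$ is compact and contains $P_\mu$. It is convex, because the conditional law of a mixture is a convex combination of the conditional laws.

By (4), $R(\cdot;\mu)$ is monotone and sublinear, and it commutes with adding constants. Appending stages on which $X$ does not depend leaves $R$ unchanged, so we may add costs that have different horizons. Finally, positive homogeneity gives, for $h=(h_1,\dots,h_n)$,
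$$G_h(\mu)=\prod_{t=1}^n\rho_{\mu^{(h_1,\dots,h_{t-1})}}\big(f(h_t;\cdot)\big).\tag{5}$$

### B.2 Proof of Theorem 4.1 and Corollary 4.2

**Necessity.** We first show that $D_r(\mu)\subseteq A(\mu)$. Fix $y$, and let $x=\operatorname{ex}_r(\mu,y)$. Then
$$\max_{z\in[1,r]^K}\sum_\theta\mu(\theta)z(\theta)(y(\theta)-x)=0 .$$
So $x$ is attained by taking $z=r$ on $B=\{y>x\}$ and $z=1$ elsewhere.

Put $p=\mu(B)$. If $p\in\{0,1\}$, then $x=\mu\cdot y\le\rho_\mu(y)$. Otherwise let $m_1>m_0$ be the conditional means of $y$ on $B$ and on its complement. By the definition of $r$,
$$x=m_0+(m_1-m_0)\frac{rp}{rp+1-p}\le m_0+(m_1-m_0)w(p)\le\rho_\mu(y).$$
The last inequality holds because conditioning on $\mathbf 1_B$ reduces risk. This proves the inclusion.

We now show by backward induction that
$$V_t^*(s,\mu)\ge\sum_\theta\nu(\theta)V_t^*(s,e_\theta)\qquad\text{for all }\nu\in D_r(\mu).$$
Equality holds at $t=T$. For $t<T$, let $a$ attain the minimum in (2). We have $\nu\in A(\mu)$. We also have $\nu^\xi\in D_r(\mu^\xi)$, with the same vector $z$. The induction hypothesis and the identity $P_\nu(\xi)\nu^\xi(\theta)=\nu(\theta)f(\xi;\theta)$ give
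$$V_t^*(s,\mu)\ge\sum_\theta\nu(\theta)\sum_\xi f(\xi;\theta)\big[\mathcal C_t(s,a,\xi)+V_{t+1}^*(g_t(s,a,\xi),e_\theta)\big]\ge\sum_\theta\nu(\theta)V_t^*(s,e_\theta).$$
Thus every value function satisfies (b). The condition passes to uniform limits, since $\operatorname{ex}_r(\mu,\cdot)$ is continuous.

**The noise families.** For sufficiency, let $\Theta=\{1,\dots,K\}$. The *general family* has $\Xi=\Theta\times\{2,\frac12,3\}$ and
$$f((i,\kappa);\theta)=\kappa^{\mathbf 1\{\theta=i\}}/Z,\qquad Z=3K+\tfrac52 .$$
Observing $(i,\kappa)$ multiplies the weight of model $i$ by $\kappa$. The numbers $2^a3^b$, with integers $a$ and $b\ge0$, are dense in $(0,\infty)$. Hence histories realize a dense set of reweightings in $(0,\infty)^K$.

The *two-coin family* is used only for CVaR with $K=2$. We label its outcomes so that $f(\xi;\theta)=a+b\,\mathbf 1\{\xi=\theta\}$, with $a,b>0$.

In both families, the vectors $f(\cdot;\theta)$ are strictly positive and linearly independent. The next three lemmas hold for either family.

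**Lemma B.1 (attaining the floor).** *For all $\sigma\in\Delta$, $v\in\mathbb R^K$ and $\varepsilon>0$, there is a cost $X$ with $\mathbb E_\theta X=v(\theta)$ for all $\theta$ and $R(X;\sigma)\le\operatorname{ex}_r(\sigma,v)+\varepsilon$.*

*Proof.* For $T\ge1$, let $\mathcal X_T$ be the affine space of costs on $\Xi^T$ with the prescribed means. It is nonempty by linear independence. Since $\mathcal Q_T(\sigma)$ is compact and convex, (4) and the minimax theorem give
$$\inf_{X\in\mathcal X_T}R(X;\sigma)=\max_{Q\in\mathcal Q_T(\sigma)}\ \inf_{X\in\mathcal X_T}\mathbb E_QX .$$
The inner infimum is $-\infty$ unless $Q=P_\nu$ for some $\nu\in\mathbb R^K$. In that case it equals $\nu\cdot v$.

By linear independence, the constraint on $P_\nu$ at the empty history says that $\nu\in A(\sigma)$. In particular, $\nu$ is a prior. The constraint at a history $h$ then says that $\nu^h\in A(\sigma^h)$. The displayed value is therefore $\max_{\nu\in N_T}\nu\cdot v$, where
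$$N_T=\{\nu\in\Delta:\ \nu^h\in A(\sigma^h)\text{ for all }|h|<T\}.$$
These compact sets decrease with $T$ and contain $\sigma$. The maxima therefore converge to the maximum over $\bigcap_TN_T$.

It suffices to show that each $\nu$ in the intersection lies in $D_r(\sigma)$. Equivalently, we need
$$\nu(j)\sigma(i)\le r\,\nu(i)\sigma(j)\qquad\text{for all }i\ne j.\tag{6}$$
We know that $\nu^h(j)\le w(\sigma^h(j))$ for every $h$. We may assume that $\nu(j)>0$ and $\sigma(i)>0$. The empty history then gives $\sigma(j)>0$. Write $z_k=\nu(k)/\sigma(k)$ for $k=i,j$.

In the general family, fix $p\in(0,1)$. Choose histories whose reweightings converge to $p/\sigma(j)$ at $j$, to $(1-p)/\sigma(i)$ at $i$, and to $0$ elsewhere. Continuity of $w$ gives
$$\frac{pz_j}{pz_j+(1-p)z_i}\le w(p).$$
Whenever $w(p)<1$, this says that $z_j\le z_i\,w(p)(1-p)/(p(1-w(p)))$. Taking the infimum over $p$ proves (6).

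In the two-coin family, let $h$ consist of $t$ copies of $i$, and put $\kappa=(a+b)/a>1$. Then
$$\nu(j)\big(\sigma(j)+\sigma(i)\kappa^t\big)\le\lambda\,\sigma(j)\big(\nu(j)+\nu(i)\kappa^t\big).$$
Dividing by $\kappa^t$ and letting $t\to\infty$ proves (6), since $r=\lambda$. ∎

Call a history $c$ a *cycle* if $\mu^c=\mu$ for all $\mu$.

**Lemma B.2 (separation).** *Suppose $\nu$ is not a vertex and $\sigma\ne\nu$. There are a history $h$ and a cycle $c$ with $G_c(\nu^h)>G_c(\sigma^h)$.*

*Proof.* Consider first the general family. Some $i$ in the support of $\nu$ has $\nu(i)\ne\sigma(i)$, and necessarily $0<\nu(i)<1$. Take the cycle $c=((i,2),(i,\frac12))$. By (5), $G_c(\mu)=H(\mu(i))/Z^2$, where
$$H(p)=\tfrac12\big(1+w(p)\big)\Big(1+w\Big(\frac{1-p}{1+p}\Big)\Big).$$
The function $H$ is continuous, with $H(0)=H(1)=1$. Since $w(p)>p$ on $(0,1)$, we have $H>1$ there. If $\sigma(i)\in\{0,1\}$, the empty history works.

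Otherwise, let $d\neq0$ be the log-odds of $\sigma(i)$ minus the log-odds of $\nu(i)$. Put $\widehat H(y)=H(e^y/(1+e^y))$. Some $y$ satisfies $\widehat H(y)>\widehat H(y+d)$, since otherwise
$$1<\widehat H(0)\le\lim_{n\to\infty}\widehat H(nd)=1.$$
The set of such $y$ is open. Histories made of outcomes $(i,\cdot)$ shift both log-odds by the same amount, and the possible shifts are dense in $\mathbb R$. One of them moves the log-odds of $\nu(i)$ into this open set, as required.

In the two-coin family, choose $i$ with $\sigma(i)>\nu(i)$, and let $j$ be the other model. The cycle $c=(i,j)$ satisfies
$$G_c(\mu^h)=\big(a+b\,w(\mu^h(i))\big)\big(a+b\,w(\mu^{hi}(j))\big).$$
Let $h$ consist of sufficiently many copies of $i$. The first factor then equals $a+b$ for both $\nu$ and $\sigma$. Moreover $\sigma^{hi}(j)<\nu^{hi}(j)\le1/\lambda$, so the second factor is strictly larger for $\nu$. ∎

**Lemma B.3 (penalty).** *Let $B\subseteq\Delta$ be compact, and suppose it contains neither $\sigma$ nor any vertex. For all $M,\varepsilon>0$, there is a cost $Y\ge0$ with $R(Y;\sigma)\le\varepsilon$ and $R(Y;\mu)\ge M$ for all $\mu\in B$.*

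*Proof.* By Lemma B.2, continuity and compactness, there are finitely many histories $h_k$, cycles $c_k$ and numbers $\kappa_k>G_{c_k}(\sigma^{h_k})$ such that the open sets
$$O_k=\{\mu:\ G_{c_k}(\mu^{h_k})>\kappa_k\}$$
cover $B$. Let $m_k=\min_\mu G_{h_k}(\mu)$, which is positive because $f$ is. For an integer $N$, set
$$Y=\sum_k\frac{M}{m_k\kappa_k^N}\,\mathbf 1\{\text{the observations begin with }h_kc_k^N\}.$$
Equation (5) gives
$$G_{h_kc_k^N}(\mu)=G_{h_k}(\mu)\,G_{c_k}(\mu^{h_k})^N.$$
By monotonicity, $R(Y;\mu)\ge M$ on every $O_k$. By subadditivity,
$$R(Y;\sigma)\le\sum_k\frac M{m_k}\Big(\frac{G_{c_k}(\sigma^{h_k})}{\kappa_k}\Big)^N,$$
which is at most $\varepsilon$ for large $N$. ∎

**Sufficiency.** Assume (b), and fix $\varepsilon>0$ and $\sigma\in\Delta$. Lemma B.1 gives a cost with means $v$ and with nested value at most $\varphi(\sigma)+\varepsilon$ at $\sigma$. Adding a constant of at least $\varepsilon$, we obtain a cost $X$ with
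$$R(X;\sigma)=\varphi(\sigma)+2\varepsilon,\qquad R(X;e_\theta)\ge\varphi(e_\theta)+\varepsilon\quad\text{for all }\theta .$$
The compact set $B=\{\mu:R(X;\mu)\le\varphi(\mu)\}$ contains neither $\sigma$ nor a vertex. Apply Lemma B.3 with any positive $M\ge\max\varphi-\min X$, and put $X_\sigma=X+Y$.

Outside $B$, we have $R(X_\sigma;\cdot)\ge R(X;\cdot)>\varphi$. On $B$, we have $R(X_\sigma;\cdot)\ge\min X+M\ge\varphi$. At $\sigma$, subadditivity gives $R(X_\sigma;\sigma)\le\varphi(\sigma)+3\varepsilon$.

The open sets $\{\mu:R(X_\sigma;\mu)<\varphi(\mu)+4\varepsilon\}$ therefore cover $\Delta$. Take a finite subcover, indexed by $\sigma_1,\dots,\sigma_J$. Then
$$\varphi\le\min_{j\le J}R(X_{\sigma_j};\cdot)\le\varphi+4\varepsilon .$$
This minimum is the value function of a finite BR-MDP. The first action selects $j$, later actions have no effect, the state records $j$ and the history, and the terminal cost is $X_{\sigma_j}$. This proves (a).

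For Corollary 4.2 we have $v=0$, so the zero cost can replace the cost from Lemma B.1. Every $X_\sigma$ is then nonnegative. ∎

### B.3 Proof of Theorem 4.3

**Construction.** A model $\theta$ is the probability of observing $1$. The terminal cost is $1$ if all $T$ observations agree, and $0$ otherwise. Four states suffice: initial, all zeros, all ones, and mixed.

Set $\beta=\alpha/4$. Let $N$ be the least integer for which $\eta=(1-\beta)^N\le\varepsilon^4/(16\lambda)$. Define
$$C=\ln\frac1{\beta\eta},\qquad\delta=\frac{\varepsilon}{N(C+1)},\qquad\theta_j=\delta^j\ \ (1\le j\le N),\qquad\theta_{N+1}=0 .$$
The $2N+2$ models are the numbers $\theta_j$ and $1-\theta_j$. Let $\gamma$ give mass $\beta(1-\beta)^{j-1}$ to $\theta_j$ for $j\le N$, and mass $\eta$ to $0$. Put
$$\mu'=(1-\varepsilon)\gamma+\varepsilon\,e_{1-\theta_N},$$
and let $\mu''$ be its image under $\theta\mapsto1-\theta$. Let $T$ be the least integer with $(1-\theta_N)^T\le(\varepsilon/2)^3$.

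For a given prior, let $\mu_t$ be the posterior after $t$ zeros. By (5), the nested value of the all-zero event is
$$\prod_{t<T}(1-\ell_t),\qquad\text{where }\ell_t=\min_{q\in A(\mu_t)}\sum_\theta q(\theta)\,\theta .$$

**The endpoints.** Take the prior $\mu'$. For each $t$, let $j$ be the largest index in $\{1,\dots,N-1\}$ with $t\ge C\delta^{-j}$, or let $j=0$ if there is none. We bound three posterior masses.

- The model $1-\theta_N$ has the smallest likelihood in the support. Its mass is at most $\varepsilon\le\beta$.
- If $j\ge1$, comparison with the model $0$ shows that $\theta_1,\dots,\theta_j$ have total mass at most $e^{-t\theta_j}/\eta\le\beta$.
- The model $\theta_{j+1}$ has the smallest likelihood among $\theta_{j+1},\dots,\theta_{N+1}$, and a fraction $\beta$ of their prior mass. Its mass is at most $\beta$.

The remaining models have mass at least $1-3\beta\ge1-\alpha$. The posterior conditioned on them thus belongs to $A(\mu_t)$, and so $\ell_t\le\theta_{j+2}$.

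This bound is zero when $j=N-1$. Each $j\le N-2$ occurs for at most $C\delta^{-j-1}+1$ values of $t$. Hence
$$\sum_t\ell_t\le N(C+1)\delta=\varepsilon,$$
and $V(\mu')\ge1-\varepsilon$. By symmetry, $V(\mu'')\ge1-\varepsilon$.

**The midpoint.** The midpoint gives mass at most $\eta/2$ to $0$ and at least $\varepsilon/2$ to $\theta_N$. For $t<T$,
$$\mu_t(0)\le\frac{\eta}{\varepsilon(1-\theta_N)^t}\le\frac{8\eta}{\varepsilon^4}\le\frac1{2\lambda}.$$
Every $q\in A(\mu_t)$ therefore has $q(0)\le1/2$. All other models are at least $\theta_N$, so $\ell_t\ge\theta_N/2$.

Since $(1-x/2)^3\le1-x$ on $[0,1/2]$, the all-zero event has nested value at most $(1-\theta_N)^{T/3}\le\varepsilon/2$. By symmetry and subadditivity, the value at the midpoint is at most $\varepsilon$.

**The gap.** Suppose a concave $U$ has error at most $d$ at all three priors. Concavity gives $\varepsilon+d\ge1-\varepsilon-d$, so $d\ge1/2-\varepsilon$. If $U\ge V$, then $U$ is at least $1-\varepsilon$ at the midpoint, where its error is at least $1-2\varepsilon$. ∎

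### B.4 Proof of Theorem 5.1

Write $P=P_\mu$, and let $V^0$ be the expected total cost under $P$. Then $V^0\le V(\mu)$. Every $Q\in\mathcal Q_T(\mu)$ satisfies
$$Q(\xi\mid h)\le\lambda P(\xi\mid h).\tag{7}$$

**Part (i).** With one action, nonnegative costs and $u=0$, recursion (3) runs in polynomial time and gives
$$\widetilde V(\mu,0)=\sum_{t<T}\lambda^{t+1}\mathbb E_P\mathcal C_t+\lambda^T\mathbb E_P\mathcal C_T .$$
By (4) and (7), this is at least $V(\mu)$. It is at most $\lambda^TV^0\le\lambda^TV(\mu)$.

**Part (ii).** We reduce from Hitting Set, which is NP-complete [22]. The input consists of sets $S_1,\dots,S_m\subseteq\{1,\dots,n\}$ and an integer $k\le n$. The question is whether some $k$ elements meet every $S_l$. By adding unused elements, we may assume that $n$ exceeds any given constant. Set
$$T=n^{\lceil2/\varepsilon\rceil},\quad M=\lceil10\lambda T\rceil,\quad D=M^{T^2+2},\quad c=1-\frac1T,\quad g=\frac1{(n+1)T},\quad\delta=\frac gD .$$

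The outcomes are $0$, the elements $1,\dots,n$, and two symbols $\star$ and $\bot$. The table defines the models. Each puts its remaining probability on $\bot$, and the prior is proportional to the last column.

| Model | $f(0)$ | $f(i)$, $1\le i\le n$ | $f(\star)$ | Weight |
|---|---|---|---|---|
| $\tau$ | $c$ | $g$ | $g$ | $MD^{-k-1}$ |
| $B_l$, $1\le l\le m$ | $c$ | $\delta\,\mathbf 1\{i\notin S_l\}$ | $0$ | $M$ |
| $L_j$, $0\le j\le T$ | $cM^{2(j-T)}$ | $\delta$ | $0$ | $M^{-j^2}$ |

All numbers have polynomial bit length. The model $\tau$ never emits $\bot$. There is one state, and the only cost is $\mathbf 1\{\xi_{T-1}=\star\}$. Thus $V^0=\mu(\tau)g$.

Consider a history with $t$ zeros, $b$ elements counted with multiplicity, and no other symbols. After division by $c^t\delta^b$, the posterior weights are
$$\tau:\ MD^{b-k-1},\qquad B_l:\ M\,\mathbf 1\{\text{no element of }S_l\text{ was seen}\},\qquad L_j:\ M^{t^2-2Tt-(j-t)^2}.\tag{8}$$
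The last exponent equals $-j^2+2(j-T)t\le-j^2$. So the models $L_j$ have total weight at most $2$.

*Suppose there is no hitting set.* Only $\tau$ can emit $\star$. Every sequence $x$ that incurs a cost therefore has $P(x)=\mu(\tau)P_\tau(x)$. If this probability is positive, $x$ contains no $\bot$.

Let $h$ be a prefix of such a sequence. If $h$ contains $\star$, the posterior is concentrated on $\tau$. Otherwise (8) applies. If $b>k$, then $\tau$ has weight at least $M$. If $b\le k$, then some $B_l$ has weight $M$.

In every case, the models with $f(0)=c$ have posterior mass at least $M/(M+2)$. Since no model has $f(0)>c$, every $Q\in\mathcal Q_T(\mu)$ satisfies
$$Q(0\mid h)\le(1+2/M)\,P(0\mid h).$$
Use this bound at the zeros and (7) at the other outcomes. Summing over all sequences that end in $\star$ gives
$$V(\mu)\le\mu(\tau)\Big(c\Big(1+\frac2M\Big)+\frac\lambda T\Big)^{T-1}\lambda g\le\lambda e^\lambda V^0,\tag{9}$$
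because $c(1+2/M)\le1$.

*Suppose there is a hitting set.* Consider the sequence made of its $k$ elements, then $T-k-1$ zeros, then $\star$. Let $h_t$ be the prefix that ends after the elements and $t$ zeros.

At $h_t$, every $B_l$ has weight zero. The weight of $L_t$ is at least $M^{-T^2}$, and the weight of $\tau$ is $M^{-T^2-1}$. The other models $L_j$ together have at most $4/M$ times the weight of $L_t$. Thus
$$\mu^{h_t}(L_t)\ge1-5/M,\qquad\mu^{h_t}(L_{t+1})\le1/M\le1/\lambda .$$
Multiplying the mass of $L_{t+1}$ by $\lambda$ and scaling down the other masses gives an element of $A(\mu^{h_t})$. Make this choice before each zero. By Bayes' rule,
$$Q(0\mid h_t)\ge\lambda\,\mu^{h_t}(L_{t+1})f(0;L_{t+1})=\lambda\,\mu^{h_{t+1}}(L_{t+1})P(0\mid h_t)\ge\lambda(1-5/M)P(0\mid h_t).$$
At all other histories, let $Q$ follow $P$. Since $c^T\ge1/4$ and $(1-5/M)^T\ge1/2$, this one sequence gives
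$$V(\mu)\ge\tfrac18\,g^k\lambda^{T-k-1}V^0.\tag{10}$$

The ratio of the bounds in (10) and (9) is at least $\lambda^{T-O(n\log n)}$, with a constant that depends only on $\alpha$ and $\varepsilon$. Since $T^\varepsilon\ge n^2$, the ratio exceeds $\lambda^{T-T^\varepsilon}$ for large $n$. Comparing $U$ with the right side of (10) therefore decides Hitting Set. ∎

### B.5 Proof of Theorem 5.2

A *stochastic formula* is a CNF formula with $m$ clauses in variables $x_1,\dots,x_n$, each marked as chosen or random. The variables are assigned in order. A random variable is a fair bit, and a chosen variable may depend on the earlier values. The value of the formula is the maximum probability of satisfying all clauses.

For each fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish value $1$ from value at most $\varepsilon/2$. This is a standard form of IP = PSPACE [23]; see also [24]. Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error $\varepsilon/2$. The Cook–Levin construction expresses the verifier's final test in CNF, using additional chosen variables at the end.

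**Construction.** Let $T=n+m$ and $\delta=1/\lceil4T^2/\varepsilon\rceil$. Each outcome has an index $t\in\{1,\dots,T\}$. For $t\le n$ there are two outcomes of index $t$, named "$x_t=0$" and "$x_t=1$". For $t>n$ there is one.

Each model has an index, a set of preferred outcomes of that index, and at most one forbidden outcome.

- A chosen variable $x_t$ has two models of index $t$. Each prefers one of its two outcomes.
- A random variable $x_t$ has one model of index $t$, which prefers both outcomes.
- Each literal in clause $j$ has a model of index $n+j$. It prefers the outcome of that index and forbids the outcome that falsifies the literal.

A model gives probability $0$ to its forbidden outcome and $\delta$ to every other non-preferred outcome. It divides the remaining probability, which is at least $1-2T\delta$, equally among its preferred outcomes. The prior is uniform on the $K$ models, and $1-\alpha=\delta/K$.

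The two states are alive and dead. The process starts alive and stays alive as long as its $t$-th observation has index $t$. The terminal cost is $1$ if it is alive and $0$ otherwise.

**The Bellman equation.** Let $h$ be an alive history. It contains at most one preferred outcome of any model, and a preferred outcome has probability at least $\delta$. So every nonzero likelihood lies between $\delta^{|h|}$ and $\delta^{|h|-1}$.

Every surviving model thus has posterior mass at least $\delta/K=1-\alpha$. At $h$, CVaR is consequently the maximum over the surviving models. The models of variables always survive. After $n$ observations, the model of a literal survives exactly when that literal is true.

**Comparison with the formula.** Let $W(h)$ be the BR-MDP value at an alive history $h$. For $|h|\le n$, let $F(h)$ be the value of the formula given the partial assignment $h$. For $|h|\ge n$, let $F(h)$ indicate that the assignment satisfies all clauses $j>|h|-n$. The two definitions agree at $|h|=n$. We claim that
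$$(1-2T\delta)^{T-|h|}F(h)\le W(h)\le F(h)+2\delta .\tag{11}$$

At $|h|=T$, both $W$ and $F$ equal $1$. For the inductive step, put $t=|h|+1$. For each surviving model of index $t$, consider the average of $F(h\xi)$ over its preferred outcomes $\xi$. The largest such average is $F(h)$, where an empty maximum is $0$. Choosing a maximizing model proves the lower bound in (11).

For the upper bound, consider any surviving model. If its index differs from $t$, it keeps the process alive with probability at most $2\delta$, so its expected continuation value is at most $2\delta$. If its index is $t$, its expected continuation value is at most:

- the larger of the two values $W(h\xi)$, for a chosen variable;
- their average, for a random variable;
- the single value $W(h\xi)$, for a clause. In this case the clause is satisfied, so $F(h\xi)=F(h)$.

By induction, each of these is at most $F(h)+2\delta$. This proves (11).

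If the formula has value $1$, then $V(\mu)\ge1-2T^2\delta\ge1-\varepsilon$. If its value is at most $\varepsilon/2$, then $V(\mu)\le\varepsilon/2+2\delta\le\varepsilon$. The construction takes polynomial time, and $1/(1-\alpha)$ and all denominators are polynomially bounded. ∎
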